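\documentclass[a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\II}{\mathbb I}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Arbitrary compact sets of optimal fractional powers]{Arbitrary compact sets of optimal fractional powers under stochastic PDE constraints: a sharp log-log threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
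We consider the problem, posed by Geldhauser and Valdinoci, of choosing for each noise path the power $s$ in $dy+\mathcal L^sy\,dt=dW$ that minimizes a penalized tracking cost. Under their spectral assumptions, and for a real-analytic penalty, we prove a dichotomy governed by a log-log integral of the spectral tail of the noise and the initial datum. If the integral diverges, then almost surely every target has finitely many optimal powers. If it converges, then almost surely every nonempty compact set of powers is exactly the set of optimal powers for some target, which may depend on the noise path. When the tail decays no faster than polynomially, the control-to-state map is almost surely Gevrey of order $2$, and on no interval of lower order.
\end{abstract}

\maketitle

\section{Introduction}

In an identification problem one looks for the parameter of a state equation whose solution comes closest to a prescribed target. A little smoothness in the parameter usually gives the existence of an optimum, together with optimality conditions of first and second order. It does not tell how many optima there are, or whether finer conditions could recognize them.

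This work takes up these two questions for the problem of Geldhauser and Valdinoci \cite{GV}, in which the parameter is the power of the diffusion operator in a stochastic heat equation and the cost is minimized path by path. We find that there are only two possibilities. Either the set of optimal powers is finite for all targets, or it can be any nonempty compact set. An explicit integral decides which one occurs.

The optimization of a fractional power was introduced, without noise, by Sprekels and Valdinoci \cite{SV}. Both \cite{SV} and \cite{GV} treat two derivatives of the state with respect to the power, optimality conditions, and the existence of an optimal power. It is remarked in \cite{SV} that higher derivatives can be handled similarly. For the stationary equation $\mathcal L^su=f$, Antil, Ot\'arola and Salgado \cite{AOS} obtain three derivatives, and local uniqueness for small data and a strongly convex penalty. For the dependence on $s$ in stationary problems see also \cite{JSW}, and the exponentially convergent reduced basis methods of \cite{BGZ,DS}.

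The stationary state $\mathcal L^{-s}f$ is holomorphic in $\Re s>0$, so an analytic penalty leaves only finitely many minimizers. One might expect the same for the evolution equation, since each Fourier coefficient of its solution is an entire function of $s$. We show that this fails even for noises with a power-law spectrum. We know of no earlier example with an analytic penalty and infinitely many optimal powers, and of no earlier determination of the regularity in $s$ for the evolution problem.

\textbf{Problem statement}.
Let $D$ be a bounded open subset of a Euclidean space, $D_T:=D\times(0,T)$ and $L\in(0,+\infty]$. Let $\mathcal L$ be a positive self-adjoint operator on $L^2(D)$ with compact inverse, let $W$ be a $Q$-Wiener process, and let $y_0\in L^2(D)$ be deterministic. The state $y(s)$ solves
\begin{equation}\label{eq:state}
dy+\mathcal L^sy\,dt=dW\quad\text{in }D_T,\qquad y|_{t=0}=y_0 .
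\end{equation}
For a fixed realisation $\omega$ and a target $y_D\in L^2(D_T)$, the cost is
\begin{equation}\label{eq:cost}
\J(s):=\|y(s)-y_D\|_{L^2(D_T)}^2+\Phi(s),\qquad s\in(0,L),
\end{equation}
where the penalty $\Phi$ blows up at $0$ and $L$. The global minimizers of $\J$ are the \emph{optimal powers}.

As in \cite{GV}, the operators $\mathcal L$ and $Q$ have a common eigenbasis, with eigenvalues $\lambda_j$ and $\mu_j$. Let $y_{j,0}$ be the coefficients of $y_0$ in this basis, and put
\begin{equation}\label{eq:theta}
m(x):=\sum_{\log\lambda_j\ge x}\big(\mu_j+y_{j,0}^2\big),\qquad
\Theta:=\int_1^{\infty}\log^+\log^+\frac1{m(x)}\;\frac{dx}{x^2},
\end{equation}
with $\Theta:=+\infty$ if $m$ vanishes eventually.

\textbf{Outline of this work}.
Section \ref{sec:setup} fixes the setting. Section \ref{sec:smooth} bounds all derivatives of $s\mapsto y(s)$ and settles the case $\Theta=+\infty$. Section \ref{sec:targets} constructs targets that give the cost a prescribed shape on an interval. Section \ref{sec:controls} makes the construction global and derives the lower bounds. The appendix states three classical theorems that we use.

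The following statement collects Theorems \ref{theo:finite}, \ref{theo:any} and \ref{theo:width}.

\begin{theorem}\label{theo:main}
Under Assumptions \ref{ass:data} and \ref{ass:phi}, the following holds for almost every $\omega$.

\noindent\textbf{(i)} If $\Theta=+\infty$, then for every target the set of optimal powers is finite and nonempty, and at every point some derivative of $\J$ of positive order is nonzero.

\noindent\textbf{(ii)} If $\Theta<+\infty$, then for every nonempty compact $K\subset(0,L)$ there is a target whose set of optimal powers is exactly $K$, and for which all derivatives of $\J$ of positive order vanish on $K$.

\noindent\textbf{(iii)} The map $s\mapsto y(s)\in L^2(D_T)$ is Gevrey of order $2$. If $m(x)\ge e^{-qx}$ for some $q$ and all large $x$, then it is not Gevrey of any order $\gamma<2$ on any subinterval of $(0,+\infty)$.
\end{theorem}

Assumption \ref{ass:data} is the spectral hypothesis under which \cite{GV} constructs solutions, required for a single value of the power. Assumption \ref{ass:phi} asks that $\Phi$ be real-analytic, as are the model penalties $1/(s(L-s))$ and $e^s/s$ of \cite{GV,SV}. No monotonicity or regular behaviour of $\mu_j$ or $y_{j,0}$ is needed. The case $Q=0$ is included, so the theorem also covers the unforced problem of \cite{SV}.

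The integral $\Theta$ appears because the $j$-th coefficient of $y(s)$ stays bounded only in a strip of width about $1/\log\lambda_j$ around the real axis. It is the integral of Levinson's log-log theorem \cite{Levinson}, whose link with quasi-analyticity goes back to Beurling \cite{Beurling} and Dyn'kin \cite{Dynkin}. Part (i) follows that circle of ideas. The main work is in (ii). There the target acts on the cost only through a convolution with white noise, and it must cancel the random function $\|y(s)\|^2$ exactly on an interval.

We stress the order of the quantifiers. The exceptional null set does not depend on the target or on $K$, while the target in (ii) depends on $\omega$, as observed data do. We do not claim that it is adapted. The dependence on $\omega$ cannot be removed in general (Remark \ref{rem:omega}). For the expected cost, deterministic targets suffice if $y_0$ alone makes the integral converge (Corollary \ref{cor:mean}).

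\section{Notation and setup}\label{sec:setup}

\subsection{The spectral data}
Let $\{e_j\}$ be an orthonormal basis of $L^2(D)$ with $\mathcal Le_j=\lambda_je_j$ and $Qe_j=\mu_je_j$, where $0<\lambda_1\le\lambda_2\le\dots\to+\infty$ and $\mu_j\ge0$. Set $\rho_j:=(\mu_j+y_{j,0}^2)^{1/2}$. The next two assumptions are in force throughout.

\begin{assumption}\label{ass:data}
There is $\sigma>0$ such that $\sum_j\lambda_j^{-\sigma}<+\infty$ and $\sum_j\rho_j^2\lambda_j^\sigma<+\infty$.
\end{assumption}

\begin{assumption}\label{ass:phi}
The penalty $\Phi$ is nonnegative and real-analytic on $(0,L)$, and tends to $+\infty$ at both ends.
\end{assumption}

By the Cauchy--Schwarz inequality, $S:=\sum_j\rho_j$ is finite. Hence
\begin{equation}\label{eq:max}
\max_{\log\lambda_j\ge x}\rho_j^2\le m(x)\le S\max_{\log\lambda_j\ge x}\rho_j .
\end{equation}
We write $w(x):=\max\{1,\log(1/m(x))\}$. This function is nondecreasing and tends to $+\infty$, and $\Theta=\int_1^\infty x^{-2}\log w(x)\,dx$.

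\begin{example}
Let $\mathcal L=-\Delta$ on $(0,\pi)$ with Dirichlet conditions, so that $\lambda_j=j^2$. Part (ii) and both statements of part (iii) of Theorem \ref{theo:main} apply to $y_0=0$ and $\mu_j=j^{-r}$ with $r>2$. They also apply to $Q=0$ and $y_0(\xi)=\xi(\pi-\xi)$. So in these cases the optimal powers can form an interval or a Cantor set. If $y_0=0$ and
\[
\mu_j=\exp\big(-j^{1/(\log\log j)^{r}}\big)\quad\text{for large }j,\qquad r>0,
\]
then \eqref{eq:max} gives $\log w(x)\asymp x/(\log x)^r$. Thus (i) applies for $r\le1$, and (ii) for $r>1$.
\end{example}

We denote by $\langle\cdot,\cdot\rangle$ the scalar product of the real space $L^2(D_T)$, and by $\|\cdot\|$ the $L^2$ norm on the domain at hand. We put $(u,v):=\int_0^Tuv\,dt$, without complex conjugation. A holomorphic function is called \emph{real} if it is real on the real axis. A map is Gevrey of order $\gamma\ge1$ on an interval if its $k$-th derivative is bounded there by $C^{k+1}k!^\gamma$ for all $k$. Intervals have positive length. The positive constants $c,C$ may change from line to line.

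\subsection{The pathwise state}
Write $W=\sum_j\sqrt{\mu_j}B_je_j$ with independent Brownian motions $B_j$, and set
\[
Z_j(t):=y_{j,0}+\sqrt{\mu_j}B_j(t),\qquad z_j:=\max_{[0,T]}|Z_j| .
\]
Doob's inequality gives $\E z_j^2\le C\rho_j^2$. We always work on the almost sure event $\sum_j\lambda_j^\sigma z_j^2<+\infty$. For $a\in\mathbb C$ define
\begin{equation}\label{eq:u}
u_j(a,t):=Z_j(t)-a\int_0^te^{-a(t-\tau)}Z_j(\tau)\,d\tau .
\end{equation}
The function $u_j(a):=u_j(a,\cdot)$ is entire in $a$, and
\begin{equation}\label{eq:volterra}
u_j(a,t)+a\int_0^tu_j(a,\tau)\,d\tau=Z_j(t).
\end{equation}
Since $\cos1>1/2$, we have
\begin{equation}\label{eq:sector}
|u_j(a,t)|\le\Big(1+\frac{|a|}{\Re a}\Big)z_j\le3z_j\qquad\text{if }|\arg a|\le1 .
\end{equation}
For each $a$, integration by parts gives $u_j(a,t)=y_{j,0}e^{-at}+\sqrt{\mu_j}\int_0^te^{-a(t-\tau)}dB_j(\tau)$ almost surely. Therefore
\[
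y(s):=\sum_ju_j(\lambda_j^s)\,e_j
\]
is the solution of \eqref{eq:state} used in \cite{GV}. By \eqref{eq:sector}, the series converges in $L^2(D_T)$ uniformly in $s>0$, so this version is continuous in $s$.

For a given $B_j$, let $\II_1$ and $\II_2$ be the single and double Wiener--It\^o integrals. They are linear and centered, and (see \cite[Section 1.1]{Nualart})
\begin{equation}\label{eq:wiener}
\II_1(f)\II_1(g)=(f,g)+\II_2(f\otimes g),\qquad \E\,\II_1(f)^2=\|f\|^2,\qquad \E\,\II_2(k)^2\le2\|k\|^2 .
\end{equation}
Being bounded linear maps into $L^2(\Omega)$, they commute with Bochner integrals over a parameter.

\section{Smoothness of the control-to-state operator}\label{sec:smooth}

Put $\ell_j:=\max\{1,|\log\lambda_j|\}$. We will use the elementary bound
\begin{equation}\label{eq:ell}
\ell_j^{2k}\le(2k)!\,\sigma^{-2k}e^{\sigma\ell_j}\le C(2/\sigma)^{2k}k!^2\lambda_j^\sigma .
\end{equation}

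\begin{proposition}\label{prop:gevrey}
Almost surely, $s\mapsto y(s)$ is smooth, and for all $s>0$ and $k\ge0$
\begin{equation}\label{eq:deriv}
\|\partial_s^ky(s)\|\le3\sqrt T\,k!\Big(\sum_j\ell_j^{2k}z_j^2\Big)^{1/2}\le C(\omega)\,(2/\sigma)^k\,k!^2 .
\end{equation}
\end{proposition}

\begin{proof}
If $|\Im s|\le1/\ell_j$, then $|\arg\lambda_j^s|\le1$. So \eqref{eq:sector} and Cauchy's estimate give $\|\partial_s^ku_j(\lambda_j^s)\|\le3\sqrt T\,k!\,\ell_j^kz_j$ for real $s$. By orthogonality and \eqref{eq:ell}, each differentiated series converges uniformly, and \eqref{eq:deriv} follows.
\end{proof}

\begin{theorem}\label{theo:finite}
Let $\Theta=+\infty$. Then almost surely the following holds for every target. For each $s\in(0,L)$ there is $k\ge1$ with $\J^{(k)}(s)\ne0$, and the set of optimal powers is finite and nonempty.
\end{theorem}

\begin{proof}
If all $\rho_j$ vanish, then $\J$ is analytic and nonconstant, and the claim is clear. Otherwise set $M_k:=(\sum_j\rho_j^2\ell_j^{2k})^{1/2}$. This sequence is positive, nondecreasing and log-convex. By \eqref{eq:ell}, $M_k\le C^{k+1}k!$.

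The random variable $\sum_k4^{-k}M_k^{-2}\sum_j\ell_j^{2k}z_j^2$ has finite mean. On the event where it is finite, \eqref{eq:deriv} gives $\|\partial_s^ky(s)\|\le C(\omega)2^kk!M_k$. Leibniz's rule, the inequality $M_iM_{k-i}\le M_0M_k$ and the analyticity of $\Phi$ then give, for every target and every compact interval $I\subset(0,L)$,
\begin{equation}\label{eq:class}
\sup_I|\J^{(k)}|\le C^{k+1}k!\,M_k\qquad(k\ge0).
\end{equation}

We claim that this class is quasi-analytic. Let $X_k:=\inf\{x\ge1:w(x)\ge k^2\}$. For $k\ge2$ we have $\sum_{\log\lambda_j>X_k}\rho_j^2\le e^{-k^2}$. Splitting the sum at $X_k$ and applying the Cauchy--Schwarz inequality to the tail, we get
\[
M_k^2\le M_0^2(CX_k)^{2k}+e^{-k^2/2}M_{2k}.
\]
The last term is bounded, so $M_k^{1/k}\le CX_k$. Moreover $X_k\le x$ whenever $k\le\sqrt{w(x)}$. Hence
\[
C\sum_{k\ge1}(k!M_k)^{-1/k}\ge\sum_{k\ge1}\frac1{kX_k}
=\int_1^\infty\sum_{k:\,X_k\le x}\frac1k\;\frac{dx}{x^2}
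\ge\int_1^\infty\frac{\log w(x)}{2x^2}\,dx=+\infty .
\]

If all derivatives of $\J$ vanished at one point, then $\J$ would be constant by \eqref{eq:class} and Theorem \ref{theo:DC}. This is impossible, since $\J\ge\Phi$. In particular, all critical points are isolated. The optimal powers form a nonempty compact set of critical points, which is therefore finite.
\end{proof}

\section{Construction of targets}\label{sec:targets}

Expanding the square in \eqref{eq:cost}, we have
\begin{equation}\label{eq:expand}
\J(s)=\|y(s)\|^2+\Phi(s)-2\langle y(s),y_D\rangle+\|y_D\|^2 .
\end{equation}
This suggests the following notion.

\begin{definition}
For fixed $\omega$, a function $f$ is \emph{attainable} on an interval $I$ if there is $h\in L^2(D_T)$ with $f(s)=\langle y(s),h\rangle$ for all $s\in I$.
\end{definition}

Attainable functions form a vector space. Our aim is to show that, when $\Theta<+\infty$, this space contains $\Phi$, $\|y(\cdot)\|^2$ and bump functions.

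\subsection{An approximate deconvolution of the noise}
We first show that a single mode reproduces a Laplace transform, with an exponentially small error, in the region
\[
\Sigma_\delta:=\{a\in\mathbb C:\ |\arg a|\le1,\ |a|\ge\delta^{-2}\}.
\]
Note that $|e^{-a\delta}|\le e^{-1/(2\delta)}$ on $\Sigma_\delta$. The proof corrects a residual repeatedly, each time with a fresh piece of the noise. This device is that of the least mean squares algorithm \cite{WH} and of the golfing scheme \cite{Gross}.

\begin{lemma}\label{lem:deconv}
Let $\rho_j>0$ and $0<\delta\le\min\{1,T/8\}$. Let $g\in L^2(\Omega;L^2(0,\delta))$ be real-valued and independent of $B_j|_{[0,T/2]}$. Then there is a real-valued random $h\in L^2(0,T)$ such that
\begin{gather}
\E\|h\|^2\le\frac{2}{\delta\rho_j^2}\,\E\|g\|^2,\label{eq:dec1}\\
\E\sup_{a\in\Sigma_\delta}\Big|(u_j(a),h)-\int_0^\delta e^{-at}g(t)\,dt\Big|\le Ce^{-c/\delta}\big(\E\|g\|^2\big)^{1/2},\label{eq:dec2}
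\end{gather}
where $C$ and $c\in(0,1/4)$ depend only on $T$.
\end{lemma}

\begin{proof}
We drop the index $j$ and write $\theta:=y_{j,0}$. Functions on $(0,\delta)$ are extended by zero. For $\phi\in L^2(0,\delta)$ put $(A\phi)(t):=\int_0^T\phi(t-\tau)\,dB(\tau)$. Each random integrand below is independent of the increments against which it is integrated, so \eqref{eq:wiener} applies conditionally on it.

Define
\[
h_0:=\frac{\theta g}{\rho^2},\qquad
\tilde g(v):=\int_0^\delta g(v+\tau)\,dB(\tau)\quad(0<v<\delta),\qquad
r_0:=\frac{\sqrt\mu\,g-\theta\tilde g}{\rho^2}.
\]
Since $(A\phi,g)=(\phi,\tilde g)$, for each $\phi$ we have almost surely
\begin{equation}\label{eq:step0}
(\theta\phi+\sqrt\mu A\phi,h_0)=(\phi,g-\sqrt\mu\,r_0).
\end{equation}
Given $g$, the function $\tilde g$ is centered, and $\E\|\tilde g\|^2\le\delta\,\E\|g\|^2$. Thus $\E\|r_0\|^2\le\rho^{-2}\E\|g\|^2$.

Let $N:=\lfloor T/(8\delta)\rfloor\ge1$, so that $(2N+1)\delta\le T/2$, and let $T_i:=(2i\delta,(2i+1)\delta)$. For $i=1,\dots,N$ and $0<v<\delta$, define recursively
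\[
h_i:=\frac{\mathbf 1_{T_i}Ar_{i-1}}{3\delta},\qquad
q_i(v):=\II_2(k_{i,v}),\qquad
r_i:=\frac23r_{i-1}-\frac{q_i}{3\delta},
\]
where $k_{i,v}(\tau,\tau'):=\mathbf 1_{T_i}(v+\tau)\,r_{i-1}(v+\tau-\tau')$. These integrals use only the increments of $B$ on $((2i-1)\delta,(2i+1)\delta)$. By induction, $r_{i-1}$ depends only on $g$ and on $B|_{[0,(2i-1)\delta]}$, so it is independent of those increments.

Apply the product formula in \eqref{eq:wiener} to $(A\phi)(t)\,(Ar_{i-1})(t)$, integrate over $t\in T_i$, and substitute $v=t-\tau$ in the kernel. This gives
\begin{equation}\label{eq:stepi}
(A\phi,h_i)=\frac{\delta(\phi,r_{i-1})+(\phi,q_i)}{3\delta}=(\phi,r_{i-1}-r_i).
\end{equation}
We have $\|k_{i,v}\|^2=\delta\|r_{i-1}\|^2$, and so $\E\|q_i\|^2\le2\delta^2\E\|r_{i-1}\|^2$. Since $q_i$ is centered given $r_{i-1}$,
\[
\E\|r_i\|^2\le\Big(\frac49+\frac29\Big)\E\|r_{i-1}\|^2=\frac23\,\E\|r_{i-1}\|^2,
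\qquad \E\|h_i\|^2=\frac{\E\|r_{i-1}\|^2}{9\delta}.
\]
The $h_i$ have disjoint supports. Hence $h:=h_0+\dots+h_N$ satisfies $\E\|h\|^2\le(1+\frac1{3\delta})\rho^{-2}\E\|g\|^2$, which gives \eqref{eq:dec1}. As $(\phi,h_i)=0$ for $i\ge1$, \eqref{eq:step0} and \eqref{eq:stepi} give
\[
(\theta\phi+\sqrt\mu A\phi,h)=(\phi,g-\sqrt\mu\,r_N).
\]

Now take $\phi(t)=e^{-at}\mathbf 1_{(0,\delta)}(t)$. Then $(\theta\phi+\sqrt\mu A\phi)(t)=u(a,t)-e^{-a\delta}u(a,t-\delta)\mathbf 1_{\{t>\delta\}}$, and therefore
\[
(u(a),h)-\int_0^\delta e^{-at}g\,dt
=e^{-a\delta}\int_\delta^Tu(a,t-\delta)h(t)\,dt-\sqrt\mu\int_0^\delta e^{-at}r_N\,dt .
\]
Almost surely this holds for all rational $a>0$, hence for all $a\in\mathbb C$, both sides being entire. By \eqref{eq:sector}, the right-hand side is bounded on $\Sigma_\delta$ by
\[
3\sqrt T\,e^{-1/(2\delta)}z\|h\|+\sqrt\mu\,\|r_N\|.
\]
The mean of this quantity is at most $\big(C\delta^{-1/2}e^{-1/(2\delta)}+(2/3)^{N/2}\big)(\E\|g\|^2)^{1/2}$, which proves \eqref{eq:dec2}.
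\end{proof}

\subsection{Approximation by a single mode}
From here to the end of Lemma \ref{lem:square} we fix numbers $0<l_*<l^*<s_0$, on which constants may depend. We set
\[
I_*:=[s_0-l_*,s_0+l_*],\qquad \kappa:=\frac{s_0-l^*}{2},\qquad p:=4s_0+\sigma+1,\qquad \delta_j:=\lambda_j^{-\kappa},
\]
and we use the rectangles
\[
\Pi(l,\eta):=\{s\in\mathbb C:\ |\Re s-s_0|<l,\ |\Im s|<\eta\}.
\]
For $\lambda_j>1$,
\begin{equation}\label{eq:insector}
s\in\Pi(l^*,1/\log\lambda_j)\quad\Longrightarrow\quad\lambda_j^s\in\Sigma_{\delta_j}.
\end{equation}

\begin{lemma}\label{lem:mode}
Almost surely, the following holds for all sufficiently large $j$ with $\rho_j>0$. Write $\lambda=\lambda_j$. Let $l_*\le l'<l\le l^*$ be such that $\Gamma:=\lambda^{l-l'}$ lies in $[12,\lambda^{\kappa/2}]$. Let $F$ be a real holomorphic function on $\Pi(l,2/\log\lambda)$ with $|F|\le1$. Then there is a real-valued $h\in L^2(0,T)$ with
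\[
\|h\|\le\frac{\lambda^p}{\rho_j}\qquad\text{and}\qquad
|F(s)-(u_j(\lambda^s),h)|\le\lambda^pe^{-\Gamma/4}\quad\text{on }\Pi(l',1/\log\lambda).
\]
\end{lemma}

\begin{proof}
Put $\delta:=\delta_j$, $b:=\lambda^{s_0}$ and
\[
\zeta:=\frac{a-b}{a+b},\qquad G_k(a):=\frac{\sqrt{2b}}{a+b}\,\zeta^k\quad(k\ge0).
\]
The function $G_k$ is the Laplace transform of $g_k(t)=\sqrt{2b}\,e^{-bt}\mathrm L_k(2bt)$, where $\mathrm L_k$ is the Laguerre polynomial. Each $g_k$ has norm one in $L^2(0,\infty)$. In particular $|\int_\delta^\infty e^{-at}g_k\,dt|\le e^{-1/(2\delta)}$ on $\Sigma_\delta$.

Let $h_k$ be given by Lemma \ref{lem:deconv} for $g_k|_{(0,\delta)}$. With $c$ as in that lemma, set
\[
Y_j:=\sum_{0\le k<\lceil b\rceil}\Big(\rho_j\|h_k\|+e^{c/\delta}\sup_{a\in\Sigma_\delta}|G_k(a)-(u_j(a),h_k)|\Big).
\]
Then $\E Y_j\le Cb\,\delta^{-1/2}\le C\lambda_j^{2s_0}$. Since $\sum_j\lambda_j^{-\sigma}<+\infty$, Markov's inequality and the Borel--Cantelli lemma give, almost surely,
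\begin{equation}\label{eq:Y}
Y_j\le\lambda_j^{2s_0+\sigma}\qquad\text{for all large }j.
\end{equation}
This event does not involve $F$, $l$ or $l'$, and the rest of the proof is deterministic.

Let $\vartheta:=(1-\lambda^{-l})/(1+\lambda^{-l})$. For large $\lambda$ we have $\vartheta\ge\exp(-3\lambda^{-l})$. In the variable $a$, the disc $|\zeta|<\vartheta$ is the disc with diameter $(b\lambda^{-l},b\lambda^l)$. On it, $s=\log a/\log\lambda$ belongs to $\Pi(l,2/\log\lambda)$. Expanding $(a+b)F(s)/\sqrt{2b}$ in powers of $\zeta$ and using Cauchy's estimate, we obtain real numbers $f_k$ such that
\[
F(s)=\sum_{k\ge0}f_kG_k(a)\quad\text{for }|\zeta|<\vartheta,\qquad |f_k|\le2\lambda^{2s_0}\vartheta^{-k}.
\]
Let $n:=\lceil\lambda^l\rceil$ and $h:=\sum_{k<n}f_kh_k$. Since $\vartheta^{-n}\le e^6$, \eqref{eq:Y} gives
\begin{equation}\label{eq:head}
\rho_j\|h\|\le C\lambda^{p-1},\qquad
\sup_{a\in\Sigma_\delta}\Big|\sum_{k<n}f_kG_k(a)-(u_j(a),h)\Big|\le C\lambda^{p-1}e^{-c\lambda^\kappa}.
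\end{equation}

It remains to bound the tail. Let $s\in\Pi(l',1/\log\lambda)$ and $a=\lambda^s$. Then
\[
|\zeta|^2=\frac{1-v}{1+v}\le e^{-2v},\qquad\text{where}\quad
v:=\frac{2b\Re a}{|a|^2+b^2}\ge\frac{b|a|}{|a|^2+b^2}\ge\frac{\lambda^{-l'}}2 .
\]
As $\Gamma\ge12$, we have $3\lambda^{-l}\le\lambda^{-l'}/4$, and so $|\zeta|/\vartheta\le\exp(-\lambda^{-l'}/4)$. Summing a geometric series, we find
\[
\sum_{k\ge n}|f_kG_k(a)|\le C\lambda^{3s_0}e^{-\Gamma/4}.
\]
Together with \eqref{eq:insector}, \eqref{eq:head} and $\Gamma\le\lambda^{\kappa/2}$, this proves the claim for large $j$.
\end{proof}

\subsection{Exact attainability}
For the rest of this section we assume $\Theta<+\infty$. We pass the error left by one mode to a higher mode, and repeat. Each step shortens the rectangle, and the total loss of length is finite because $\Theta$ is.

First we select the modes. Put $x_0:=1$. For $n\ge1$, let $j_n$ maximize $\rho_j$ among the indices with $\log\lambda_j\ge2x_{n-1}$, and put $x_n:=\log\lambda_{j_n}$. By \eqref{eq:max}, $\rho_{j_n}\ge e^{-w(2x_{n-1})}/S>0$. By Assumption \ref{ass:data}, $e^{\sigma x_n}\le C\rho_{j_n}^{-2}$. So, for a large constant $C_0\ge1$, the nondecreasing sequence $\Lambda_n:=C_0\,w(2x_{n-1})$ satisfies
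\begin{equation}\label{eq:Lambda}
2x_{n-1}\le x_n\le\Lambda_n,\qquad \lambda_{j_n}^p\max\{1,\rho_{j_n}^{-1}\}\le e^{\Lambda_n}.
\end{equation}
The intervals $(2x_n,4x_n)$ are disjoint, and
\[
\frac{\log w(2x_n)}{x_n}\le4\int_{2x_n}^{4x_n}\frac{\log w(x)}{x^2}\,dx.
\]
Since also $\sum_n1/x_n<+\infty$, we conclude that
\begin{equation}\label{eq:summable}
\sum_{n\ge1}\frac{1+\log\Lambda_{n+1}}{x_n}<+\infty .
\end{equation}
In particular, $\log\Lambda_{n+1}=o(x_n)$.

\begin{proposition}\label{prop:series}
Almost surely there is $n_0$ with the following property. Let $F_n$, $n\ge n_0$, be real holomorphic functions on $\Pi(l^*,2/x_n)$ with
\[
M:=\sum_{n\ge n_0}e^{\Lambda_n}\sup|F_n|<+\infty .
\]
Then $\sum_nF_n=\langle y(\cdot),h\rangle$ on $I_*$ for some $h\in L^2(D_T)$ with $\|h\|\le2M$.
\end{proposition}

\begin{proof}
Put $\Gamma_n:=12\Lambda_{n+1}$. By \eqref{eq:summable}, we can choose $n_0$ so that $\sum_{n\ge n_0}x_n^{-1}\log\Gamma_n<l^*-l_*$, and so that for all $n\ge n_0$ we have $\Gamma_n\le e^{\kappa x_n/2}$ and Lemma \ref{lem:mode} applies to $j_n$. Define
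\[
l_{n_0}:=l^*,\qquad l_{n+1}:=l_n-\frac{\log\Gamma_n}{x_n}>l_* .
\]

Start from $P_{n_0}:=F_{n_0}$. Suppose that $P_n$ is a bounded real holomorphic function on $\Pi(l_n,2/x_n)$, and set $\epsilon_n:=e^{\Lambda_n}\sup|P_n|$. Lemma \ref{lem:mode} and \eqref{eq:Lambda} give $h_n$ with $\|h_n\|\le\epsilon_n$ such that $E_n(s):=P_n(s)-(u_{j_n}(\lambda_{j_n}^s),h_n)$ satisfies
\[
|E_n|\le\epsilon_ne^{-3\Lambda_{n+1}}\le\tfrac12\epsilon_ne^{-\Lambda_{n+1}}
\qquad\text{on }\Pi(l_{n+1},1/x_n)\supset\Pi(l_{n+1},2/x_{n+1}).
\]
Define $P_{n+1}:=F_{n+1}+E_n$ on the last rectangle. Then
\[
\epsilon_{n+1}\le e^{\Lambda_{n+1}}\sup|F_{n+1}|+\tfrac12\epsilon_n,
\]
and so $\sum_n\epsilon_n\le2M$. Thus $h:=\sum_nh_ne_{j_n}$ has norm at most $2M$. Finally, for $s\in I_*$,
\[
\sum_{n=n_0}^N\Big(F_n(s)-(u_{j_n}(\lambda_{j_n}^s),h_n)\Big)=E_N(s)\longrightarrow0\qquad\text{as }N\to\infty.\qedhere
\]
\end{proof}

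\begin{lemma}\label{lem:classes}
On the event of Proposition \ref{prop:series}, the following functions are attainable on $I_*$:
\begin{enumerate}
\item every function which is real-analytic near $[s_0-l^*,s_0+l^*]$;
\item every sum $\sum_jR_j$ of real entire functions such that
\[
\sum_{\lambda_j>1}\exp(\lambda_j^{\kappa/2})\sup_{\Pi(l^*,1/\log\lambda_j)}|R_j|<+\infty ;
\]
\item for each $\eta>0$, all translates of some continuous $\chi\ge0$, $\chi\not\equiv0$, supported in $[-\eta,\eta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Such a function is bounded and holomorphic on $\Pi(l^*,2/x_n)$ for large $n$. Apply Proposition \ref{prop:series} with one nonzero term.

(2) Let $F_n$ be the sum of the $R_j$ with $x_{n-1}<2\log\lambda_j\le x_n$. For these $j$ we have $\Pi(l^*,2/x_n)\subset\Pi(l^*,1/\log\lambda_j)$. If $n$ is large, we also have $\lambda_j^{\kappa/2}\ge e^{\kappa x_{n-1}/4}\ge\Lambda_n$. So Proposition \ref{prop:series} applies. The finitely many $R_j$ left over are covered by (1).

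(3) We use an infinite convolution, as in Ingham \cite{Ingham}. Put $\xi_n:=x_n\Lambda_n\le\Lambda_n^2$. For $n_1\ge n_0$, consider the numbers
\[
b_{n,k}:=\frac{4e}{kx_n},\qquad n\ge n_1,\quad1\le k\le4\xi_{n+1}.
\]
By \eqref{eq:summable}, their sum is less than $\eta$ if $n_1$ is large. Let $\chi$ be the convolution of the uniform probability measures on the intervals $[-b_{n,k},b_{n,k}]$. It is supported in $[-\eta,\eta]$, and
\[
\hat\chi(\xi)=\prod_{n,k}\frac{\sin(b_{n,k}\xi)}{b_{n,k}\xi}.
\]
All factors have modulus at most one. If $n\ge n_1$ and $\xi_n\le|\xi|<\xi_{n+1}$, the factors of index $(n,k)$ with $k\le4|\xi|/x_n$ have modulus at most $1/e$. Hence $|\hat\chi(\xi)|\le e^{1-4|\xi|/x_n}$ in this range. For any $s_1\in\mathbb R$, the real entire function
\[
F_n(s):=\frac1{2\pi}\int_{\xi_n\le|\xi|<\xi_{n+1}}\hat\chi(\xi)e^{i\xi(s-s_1)}d\xi
\]
therefore satisfies, for $|\Im s|\le2/x_n$,
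\[
|F_n(s)|\le\frac e\pi\int_{\xi_n}^\infty e^{-2\xi/x_n}d\xi\le x_ne^{-2\Lambda_n}\le x_ne^{-x_n}e^{-\Lambda_n}.
\]
The same bound shows that $\hat\chi$ is integrable, so $\chi$ has a continuous density. By Fourier inversion, $\chi(\cdot-s_1)$ is the sum of $\sum_{n\ge n_1}F_n$ and a real entire function. Both are attainable.
\end{proof}

\subsection{The quadratic part of the cost}
The function $\|y(\cdot)\|^2$ needs a separate argument, because its terms may decay too slowly to absorb the factor $\lambda^p$ in Lemma \ref{lem:mode}. Instead, we let each mode cancel its own contribution.

\begin{lemma}\label{lem:square}
Almost surely, $s\mapsto\|y(s)\|^2$ is attainable on $I_*$.
\end{lemma}

\begin{proof}
Let $a>0$, $u:=u_j(a)$ and $U:=\int_0^Tu\,dt$. Multiplying \eqref{eq:volterra} by $u$ and integrating, we get $\|u\|^2=(u,Z_j)-aU^2/2$. Also $aU=Z_j(T)-u(T)$. Hence
\[
\|u\|^2=\big(u,Z_j-Z_j(T)\big)+\frac{Z_j(T)^2-u(T)^2}{2a}.
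\]
The function $h^*:=\sum_j(Z_j-Z_j(T))e_j$ lies in $L^2(D_T)$. Summing over $j$ gives
\begin{equation}\label{eq:energy}
\|y(s)\|^2=\langle y(s),h^*\rangle+\frac12\sum_j\lambda_j^{-s}Z_j(T)^2-\frac12\sum_j\lambda_j^{-s}u_j(\lambda_j^s,T)^2 .
\end{equation}
The first term is attainable by definition. The second is holomorphic in $\Re s>0$, so it is attainable by Lemma \ref{lem:classes}(1).

The summands of the third term are entire, and vanish if $\rho_j=0$. It therefore suffices to treat the indices with $\rho_j>0$ and $\delta:=\delta_j<\min\{1,T/8\}$. Put
\[
v(a):=u_j(a,T)-e^{-a\delta/2}u_j(a,T-\delta/2)=\sqrt{\mu_j}\int_{T-\delta/2}^Te^{-a(T-\tau)}dB_j(\tau).
\]
By \eqref{eq:sector},
\begin{equation}\label{eq:uv}
|u_j(a,T)^2-v(a)^2|\le27z_j^2e^{-1/(4\delta)}\qquad\text{on }\Sigma_\delta .
\end{equation}
Let $k_t$ be the indicator function of $\{(\tau,\tau')\in(T-\delta/2,T)^2:\ 2T-\tau-\tau'<t\}$, and let
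\[
g(t):=\mu_j\Big(\tfrac12\min\{t,\delta\}+\II_2(k_t)\Big).
\]
The product formula in \eqref{eq:wiener} and the identity $e^{-ar}/a=\int_r^\infty e^{-at}dt$ give
\[
\frac{v(a)^2}{a}=\int_0^\infty e^{-at}g(t)\,dt=\int_0^\delta e^{-at}g(t)\,dt+\frac{e^{-a\delta}}a\,g(\delta).
\]
Almost surely this holds for rational $a>0$, hence for all $a$ with $\Re a>0$.

The function $g$ is independent of $B_j|_{[0,T/2]}$, and $\E g(t)^2\le\mu_j^2\delta^2$. Let $h_j$ be given by Lemma \ref{lem:deconv} for $g|_{(0,\delta)}$. Then $\E\|h_j\|^2\le2\rho_j^2$, so $\sum_jh_je_j\in L^2(D_T)$ almost surely. By \eqref{eq:dec2}, \eqref{eq:insector} and \eqref{eq:uv}, the real entire functions
\[
R_j(s):=\lambda_j^{-s}u_j(\lambda_j^s,T)^2-(u_j(\lambda_j^s),h_j)
\]
satisfy
\[
\E\sup_{\Pi(l^*,1/\log\lambda_j)}|R_j|\le C\rho_j^2\exp(-c\lambda_j^\kappa).
\]
So the series in Lemma \ref{lem:classes}(2) has finite mean, and $\sum_jR_j$ is almost surely attainable. The same then holds for the third term of \eqref{eq:energy}.
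\end{proof}

\begin{proposition}\label{prop:attain}
Let $\Theta<+\infty$. Almost surely, the following holds for every compact interval $I\subset(0,+\infty)$.
\begin{enumerate}
\item The function $\|y(\cdot)\|^2$ and all functions real-analytic near $I$ are attainable on $I$.
\item For every compact $K\subset I$ there is an attainable $\psi$ which is positive on $I\setminus K$ and vanishes on $K$ with all its derivatives.
\end{enumerate}
\end{proposition}

\begin{proof}
Intersect the events of Lemmas \ref{lem:classes} and \ref{lem:square} over all rational triples $(l_*,l^*,s_0)$. Given $I$ and a neighbourhood of it, some such triple has $I\subset I_*$ and $[s_0-l^*,s_0+l^*]$ inside that neighbourhood. This gives (1).

By Lemma \ref{lem:classes}(3), for each point of $I\setminus K$ there is a nonnegative attainable function which is positive at that point and vanishes near $K$. Countably many of these, say $\langle y(\cdot),h_i\rangle$, have positivity sets that cover $I\setminus K$. Take
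\[
\psi:=\sum_i2^{-i}(1+\|h_i\|)^{-1}\langle y(\cdot),h_i\rangle.
\]
By Proposition \ref{prop:gevrey}, this series can be differentiated term by term, which gives (2).
\end{proof}

\section{Prescribed optimal controls and lower bounds}\label{sec:controls}

\subsection{The set of optimal powers}
So far we control the cost only on a compact interval. The next lemma lets us change it outside the interval while keeping it fixed inside.

\begin{lemma}\label{lem:outside}
Let $\Theta<+\infty$. Almost surely, for every compact interval $I\subset(0,+\infty)$, every real $f\in C_c((0,+\infty)\setminus I)$ and every $\eta>0$, there is $h\in L^2(D_T)$ such that
\[
\langle y(s),h\rangle=0\quad\text{for }s\in I,\qquad |\langle y(s),h\rangle-f(s)|\le\eta\quad\text{for all }s>0 .
\]
\end{lemma}

\begin{proof}
Fix $j$ with $\lambda:=\lambda_j>1$ and $\rho_j>0$. We work on the event where $Z_j\not\equiv0$ and Proposition \ref{prop:attain} holds.

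Choose $[\alpha,\beta]\subset(0,+\infty)$ containing $I$ in its interior and disjoint from the support of $f$. Let $\mathbb B$ be the closed disc with diameter $[\lambda^\alpha,\lambda^\beta]$, and let $\mathcal K:=[1,+\infty)\cup\mathbb B$. Define $\tilde f\in C_0(\mathcal K)$ by $\tilde f=0$ on $\mathbb B$ and $\tilde f(\lambda^s)=f(s)$ for $s>0$.

By \eqref{eq:u} and \eqref{eq:sector}, $u_j(a,t)\to0$ boundedly for $t>0$ as $a\to+\infty$. So the functions $a\mapsto(u_j(a),h')$, with complex-valued $h'\in L^2(0,T)$, form a subspace of $C_0(\mathcal K)$. We claim that $\tilde f$ lies in its closure.

Let $\nu$ be a complex measure on $\mathcal K$ that annihilates this subspace, and put $k(t):=\int e^{-at}d\nu(a)$. Taking $h'=\mathbf 1_{(0,t)}$ and using \eqref{eq:u} and \eqref{eq:volterra}, we find
\[
\int_0^tk(t-\tau)Z_j(\tau)\,d\tau=0\qquad(0\le t\le T).
\]
By Theorem \ref{theo:titch}, $k$ vanishes near $0$. Since $k$ is analytic on $(0,+\infty)$, it vanishes identically. Integrating against $t^{n-1}e^{-t}$ shows that $\nu$ annihilates $(1+a)^{-n}$ for all $n\ge1$.

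The image of $\mathcal K\cup\{\infty\}$ under $a\mapsto(1+a)^{-1}$ is the union of $[0,1/2]$ and a disc centered on that segment. Its complement is connected. By Theorem \ref{theo:merg}, $\tilde f$ is a uniform limit of polynomials in $(1+a)^{-1}$, and we may drop their constant terms because $\tilde f(\infty)=0$. Thus $\int\tilde f\,d\nu=0$, and the claim follows from the Hahn--Banach theorem.

So for any $\epsilon>0$ there is $h'$ with $|(u_j(a),h')-\tilde f(a)|\le\epsilon$ on $\mathcal K$. Since $\mathcal K$ and $\tilde f$ are symmetric under conjugation, we may replace $h'$ by its real part.

It remains to remove the error on $I$. Fix an open rectangle $\mathcal U\supset I$, symmetric about the real axis, with $\lambda^s\in\mathbb B$ for $s\in\mathcal U$. By Proposition \ref{prop:attain}, each bounded real holomorphic $F$ on $\mathcal U$ equals $\langle y(\cdot),h_F\rangle$ on $I$ for a unique $h_F$ in the closed span of $y(I)$. The linear map $F\mapsto h_F$ has closed graph, so $\|h_F\|\le C\sup_{\mathcal U}|F|$.

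Take $F(s):=(u_j(\lambda^s),h')$, which is bounded by $\epsilon$ on $\mathcal U$, and put $h:=h'e_j-h_F$. Then $\langle y(\cdot),h\rangle=0$ on $I$, and for all $s>0$
\[
|\langle y(s),h\rangle-f(s)|\le\epsilon+C\epsilon\sup_{s'>0}\|y(s')\| .
\]
This is at most $\eta$ when $\epsilon$ is small.
\end{proof}

\begin{theorem}\label{theo:any}
Let $\Theta<+\infty$. Then almost surely, for every nonempty compact $K\subset(0,L)$, there is $y_D\in L^2(D_T)$ such that the set of optimal powers is exactly $K$, and $\J^{(k)}=0$ on $K$ for all $k\ge1$.
\end{theorem}

\begin{proof}
Let $I\subset(0,L)$ be a compact interval with $K$ in its interior, and let $\psi$ be as in Proposition \ref{prop:attain}(2). By that proposition there is a target $y_D'$ with
\[
2\langle y(\cdot),y_D'\rangle=\|y(\cdot)\|^2+\Phi-\psi\qquad\text{on }I.
\]
By \eqref{eq:expand}, its cost $\J_0$ equals $c_0+\psi$ on $I$, where $c_0:=\|y_D'\|^2$.

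Choose $\eta>0$ such that $\psi>2\eta$ at both endpoints of $I$. Since $\J_0$ is continuous and $\J_0\ge\Phi$, the set $\{s\in(0,L)\setminus I:\J_0(s)\le c_0+2\eta\}$ is compact. So there is $f\in C_c((0,L)\setminus I)$ with $\J_0+f\ge c_0+2\eta$ outside $I$.

Let $h$ be given by Lemma \ref{lem:outside}, and put $y_D:=y_D'-h/2$. Up to an additive constant, the cost of $y_D$ is $\J_0+\langle y(\cdot),h\rangle$. This function equals $c_0+\psi$ on $I$ and is at least $c_0+\eta$ elsewhere, which proves both claims.
\end{proof}

When $\Theta=+\infty$, Theorem \ref{theo:finite} shows that the first nonzero derivative of $\J$ always decides whether a point is a local minimizer. When $\Theta<+\infty$, derivatives cannot always decide local optimality, and they never certify global optimality.

\begin{corollary}\label{cor:conditions}
Let $\Theta<+\infty$. Almost surely, the following holds.
\begin{enumerate}
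\item Every $\bar s\in(0,L)$ is a strict local minimizer for one target and a strict local maximizer for another, with $\J^{(k)}(\bar s)=0$ for all $k\ge1$ in both cases.
\item Let $I\subset(0,L)$ be a compact interval and let $O\subset(0,L)\setminus I$ be an open interval. For every target there is a second one whose cost agrees with that of the first on $I$, up to an additive constant, and whose optimal powers all lie in $O$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), use the first step of the previous proof with $K=\{\bar s\}$, once with $\psi$ and once with $-\psi$. For (2), choose $f\in C_c(O)$ with $\min(\J+f)<-2$, and apply Lemma \ref{lem:outside} with $\eta=1$. Then $\J+\langle y(\cdot),h\rangle$ is at least $-1$ outside $O$, and less than $-1$ somewhere in $O$. So $y_D-h/2$ is the required target.
\end{proof}

In particular, the second order sufficient conditions of \cite{GV,SV} have to be read as conditions for local optimality.

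\begin{corollary}\label{cor:mean}
Suppose that the integral in \eqref{eq:theta} is finite when all $\mu_j$ are replaced by $0$. Then, for any $Q$ allowed by Assumption \ref{ass:data} and every nonempty compact $K\subset(0,L)$, there is a deterministic target for which the set of minimizers of $s\mapsto\E\J(s)$ is exactly $K$.
\end{corollary}

\begin{proof}
We have $\E\J(s)=\|\bar y(s)-y_D\|^2+V(s)+\Phi(s)$, where $\bar y$ is the state for $Q=0$ and
\[
V(s)=\sum_j\mu_j\Big(\frac{T}{2\lambda_j^s}-\frac1{4\lambda_j^{2s}}\Big)+\sum_j\frac{\mu_je^{-2T\lambda_j^s}}{4\lambda_j^{2s}}\ge0 .
\]
The first sum is analytic for $s>0$. By \eqref{eq:insector}, the second satisfies the condition of Lemma \ref{lem:classes}(2). So $V$ is attainable for $\bar y$ on every compact interval. To prescribe $K$, the proof of Theorem \ref{theo:any} used only that the penalty is continuous, blows up at both ends, and is attainable on $I$. It therefore applies to $\bar y$ with the penalty $\Phi+V$.
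\end{proof}

\begin{remark}\label{rem:omega}
Suppose that $\mu_j>0$ for some $j$ with $\lambda_j\ne1$. Fix a deterministic target and two powers $s\ne s'$. Then $\J(s)-\J(s')$ lies in the sum of the Wiener chaoses of order at most two. Its second order part is nonzero, because the kernel $\int_{\max\{\tau,\tau'\}}^Te^{-a(2t-\tau-\tau')}dt$ is strictly decreasing in $a$. Diagonalizing this part shows that $\J(s)-\J(s')$ has no atoms. So, if $K$ has at least two points, no deterministic target produces $K$ with positive probability.
\end{remark}

\begin{remark}
In \cite{GV} the minimization is restricted to an interval of admissible powers inside $(0,L)$. Theorem \ref{theo:any} applies to that problem for every $K$ contained in this interval. The finiteness in Theorem \ref{theo:finite} also persists, since a constrained minimizer is either an endpoint or a critical point in a compact sublevel set of $\J$.
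\end{remark}

\subsection{Optimality of the Gevrey order}
We finish with a quantitative lower bound that involves neither target nor penalty. For a compact interval $I\subset(0,+\infty)$, consider the Kolmogorov width
\[
d_N(I):=\inf_{\dim\mathcal V\le N}\ \sup_{s\in I}\ \operatorname{dist}(y(s),\mathcal V),
\]
where $\mathcal V$ ranges over the linear subspaces of $L^2(D_T)$. This is the error of the best reduced basis with $N$ elements, chosen with knowledge of $\omega$.

\begin{theorem}\label{theo:width}
Suppose that $m(x)\ge e^{-qx}$ for some $q$ and all large $x$. Then almost surely, for every compact interval $I\subset(0,+\infty)$, there are $c,C>0$, depending on $I$ and $\omega$, such that
\[
c\,e^{-C\sqrt N}\le d_N(I)\le Ce^{-c\sqrt N}\qquad(N\ge1).
\]
Moreover, $s\mapsto y(s)$ is Gevrey of order $2$ on $I$, and of no order $\gamma<2$.
\end{theorem}

\begin{proof}
Suppose that $\|\partial_s^ky\|\le C^{k+1}k!^\gamma$ on $I$ for all $k$. Split $I$ into $O(k^{\gamma-1})$ intervals of length at most $(eCk^{\gamma-1})^{-1}$. On each of them, a Taylor polynomial of degree $k-1$ approximates $y$ within $Ce^{-k}$. The coefficients of these polynomials span a space of dimension $O(k^\gamma)$. Hence
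\[
d_N(I)\le C\exp(-cN^{1/\gamma}).
\]
By Proposition \ref{prop:gevrey} this holds with $\gamma=2$. It remains to prove the lower bound on $d_N(I)$, which then excludes $\gamma<2$.

The hypothesis gives $w(x)\le Cx$. So $\Theta<+\infty$ and $\Lambda_n\le Cx_{n-1}$. Write $I=[\alpha,\beta]$ and choose a rational triple $(l_*,l^*,s_0)$ with $I\subset I_*$. As $d_N(I)$ is nonincreasing, we may assume that $N$ is large. Let $n$ be the first index with $x_n\ge\sqrt N$. Then $n>n_0$ and $\Lambda_n\le C\sqrt N$. The functions
\[
\varphi_k(s):=\cos\frac{\pi k(s-\alpha)}{\beta-\alpha},\qquad0\le k\le N,
\]
are bounded by $e^{C\sqrt N}$ for $|\Im s|\le2/x_n$. By Proposition \ref{prop:series}, $\varphi_k=\langle y(\cdot),h_k\rangle$ on $I$ with $\|h_k\|\le e^{C\sqrt N}$.

If $\dim\mathcal V\le N$, there are real $c_0,\dots,c_N$ with $\sum_kc_k^2=1$ such that $h:=\sum_kc_kh_k$ is orthogonal to $\mathcal V$. The mean square of $\sum_kc_k\varphi_k$ over $I$ is at least $1/2$. So, for some $s\in I$,
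\[
\frac1{\sqrt2}\le|\langle y(s),h\rangle|\le\|h\|\operatorname{dist}(y(s),\mathcal V)\le\sqrt{N+1}\,e^{C\sqrt N}\operatorname{dist}(y(s),\mathcal V).\qedhere
\]
\end{proof}

\appendix
\section{Three auxiliary results from classical analysis}

\begin{theorem}[Denjoy--Carleman, see {\cite[Theorem 1.3.8]{Hormander}}]\label{theo:DC}
Let $(A_k)_{k\ge0}$ be a positive log-convex sequence with $\sum_{k\ge1}A_k^{-1/k}=+\infty$. Let $f$ be smooth on an interval, with $|f^{(k)}|\le C^{k+1}A_k$ for all $k$. If $f$ and all its derivatives vanish at one point, then $f\equiv0$.
\end{theorem}

\begin{theorem}[Titchmarsh \cite{Titchmarsh}]\label{theo:titch}
Let $f,g\in L^1(0,T)$ satisfy $\int_0^tf(t-\tau)g(\tau)\,d\tau=0$ for almost every $t\in(0,T)$. Then there are $t_1,t_2\in[0,T]$ with $t_1+t_2\ge T$ such that $f=0$ almost everywhere on $(0,t_1)$ and $g=0$ almost everywhere on $(0,t_2)$.
\end{theorem}

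\begin{theorem}[Mergelyan, see {\cite[Theorem 20.5]{Rudin}}]\label{theo:merg}
Let $X\subset\mathbb C$ be compact with connected complement. Every continuous function on $X$ which is holomorphic in the interior of $X$ is a uniform limit of polynomials.
\end{theorem}

\end{document}
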